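\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rad}{rad}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Entropic Distance Measure Machines Are Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Distance Measure Machine describes a probability distribution by its dissimilarities to some templates and learns a linear function of these numbers. Its theory assumes that the dissimilarity suits the task. We prove that entropic optimal transport suits every task. For the quadratic cost, in any dimension and at any fixed regularization, linear combinations of $\alpha$-th powers of the entropic cost approximate all continuous functions of a distribution if and only if $\alpha$ is not an integer. The templates may come from any open set, however small. For the Sinkhorn divergence itself, we determine the closed span on empirical distributions exactly. It consists of an isotropic quadratic function of the mean plus an arbitrary continuous function of the centered point cloud. Adding one fixed atom to each input makes the divergence universal on all distributions. The resulting linear machines are universally consistent for classification and regression from samples.
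\end{abstract}

\section{Introduction}

Many learning problems have inputs that are distributions, such as point clouds or bags of local descriptors. The usual approach maps each distribution into a Hilbert space and applies a kernel method there \citep{muandet}. Its basic justification is universality. With a suitable kernel, the model can approximate every continuous function of the input distribution \citep{christmann}.

\citet{dmm} proposed to skip the kernel. Their Distance Measure Machines predict with
\begin{equation}\label{eq:machine}
\mu\longmapsto\sum_{k=1}^m w_k\,\mD(\mu,\nu_k),
\end{equation}
where $\mD$ is a transport distance and the $\nu_k$ are template distributions. Their guarantees, which build on \citet{balcan}, are conditional on $\mD$ being good for the problem. Their experiments use entropic regularization \citep{cuturi}, and they leave both the analysis of the Sinkhorn divergence \citep{genevay} and regression to future work. What can a machine of the form \eqref{eq:machine} express with these dissimilarities?

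For distances, the standard route to such an answer is negative type \citep{lyons}, and it is closed here. The Wasserstein distance is not Hilbertian in dimension two or more \citep{peyre}, and the square root of the Sinkhorn divergence even violates the triangle inequality \citep{lavenant}. Earlier universality theorems therefore change the model. \citet{meunier} use sliced distances. \citet{bachoc}, the closest work on entropic transport, represent a distribution by its whole Sinkhorn potential and put a Hilbertian kernel on that function. \citet{chen} prove that unregularized Wasserstein distances to prototype point clouds are universal when they are followed by sigmoid units with trainable biases. To our knowledge, no universality theorem was known for the linear model \eqref{eq:machine} with the values of entropic transport as features.

Our contributions are as follows. (a) We prove that the $\alpha$-th power of the entropic cost is universal exactly when $\alpha$ is not an integer. This includes the entropic Wasserstein distance, $\alpha=1/2$. The radial basis function of the Sinkhorn divergence is universal for all but countably many bandwidths. (b) We find the exact closed span of the Sinkhorn divergences on empirical distributions of bounded size. In particular, the objective function of the Sinkhorn barycenter problem determines the entire law of a random centered point cloud. This is false without regularization. (c) We show that one added atom, of any positive mass, makes the Sinkhorn divergence universal on all distributions. (d) We deduce that a positive margin exists for any two separated classes, and that the machines are universally consistent.

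\section{Framework}

\subsection{Setting}

Let $X\subset\R^d$ be an infinite compact set and let $Y\subset\R^d$ be a closed ball of positive radius. Inputs belong to the set $\PP(X)$ of probability measures on $X$, and templates belong to $\PP(Y)$. Both spaces are compact for the weak topology, which is metrized by the Wasserstein distance $W_1$. We write $m(\mu)$ for the mean of $\mu$ and $\mu^\circ$ for its translate with mean zero.

For $\eps>0$, the entropic cost and the Sinkhorn divergence are
\begin{align*}
\OT_\eps(\mu,\nu)&=\min_{\pi}\int|x-y|^2\,d\pi+\eps\,\KL(\pi\,|\,\mu\otimes\nu),\\
S_\eps(\mu,\nu)&=\OT_\eps(\mu,\nu)-\tfrac12\OT_\eps(\mu,\mu)-\tfrac12\OT_\eps(\nu,\nu),
\end{align*}
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The value of $\eps$ is fixed throughout.

\subsection{Dissimilarity function}

\begin{defn}
A continuous function $\mD$ on $\PP(X)\times\PP(Y)$ is \emph{universal} if, for every nonempty open set $\mT\subset\PP(Y)$, the linear span of $\{\mD(\cdot,\nu):\nu\in\mT\}$ is uniformly dense in $C(\PP(X))$.
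\end{defn}

This asks more than the usual definition for kernels, where the centers range over the whole input space. The stronger form is useful because templates are typically drawn at random, from a law that may reach only a small region. Call a law $\Pi$ on $\PP(Y)$ \emph{rich} if its support has nonempty interior. The templates can be held-out examples when their law is rich, and they can be generated synthetically otherwise.

\section{Learning with empirical distributions}

We first record what universality gives for learning. Let $(\mu,z)$ have an arbitrary law on $\PP(X)\times[-1,1]$, and put $\mR^\star=\E(z-\E[z|\mu])^2$. We draw $n$ independent examples $(\mu_i,z_i)$ and, independently, $m$ independent templates $\nu_k\sim\Pi$. Every distribution is seen only through the empirical measure of $N$ independent samples, marked by a hat. Let $\hat w$ minimize
\[
\sum_{i=1}^n\Big(z_i-\sum_{k=1}^m w_k\mD(\hat\mu_i,\hat\nu_k)\Big)^2\quad\text{subject to}\quad\|w\|_1\le B,
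\]
and let $\mR(w)$ be the expected squared error on a new example, also seen through $N$ samples.

\begin{theorem}\label{th:learn}
Let $\mD$ be universal and let $\Pi$ be rich.
\begin{enumerate}
\item[(i)] If $z\in\{-1,1\}$ and the two classes are carried by disjoint compact sets, there are $\gamma>0$ and a measurable $w:\PP(Y)\to[-1,1]$ such that $z\,\E_{\nu\sim\Pi}[w(\nu)\mD(\mu,\nu)]\ge\gamma$ almost surely.
\item[(ii)] If $n,m,N,B\to\infty$ and $B^4(\log m)/n\to0$, then $\E\,\mR(\hat w)\to\mR^\star$. For binary labels, the expected error of the sign of the predictor tends to the Bayes error.
\end{enumerate}
\end{theorem}

Part (i) is the $(0,\gamma)$-goodness of \citet{balcan}, with weights of either sign and templates drawn from $\Pi$. In part (ii), $N$ may grow arbitrarily slowly. The proof, in Appendix~\ref{app:learn}, is standard. The difficulty lies in the hypothesis of universality, to which we now turn.

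\section{Universal dissimilarities for distributions}

\subsection{Entropic optimal transport distances}

\begin{theorem}\label{th:power}
Let $d\ge1$, $\eps>0$ and $\alpha>0$.
\begin{enumerate}
\item[(a)] The function $(\OT_\eps)^\alpha$ is universal if and only if $\alpha$ is not an integer.
\item[(b)] The same holds for $(S_\eps)^\alpha$, provided that $Y\not\subset X$.
\item[(c)] The functions $e^{-\sigma\OT_\eps}$ and $e^{-\sigma S_\eps}$ are universal for every $\sigma>0$ such that $\sigma\eps$ is transcendental.
\end{enumerate}
\end{theorem}

Parts (a) and (c) allow $Y=X$. The condition in (b) lets the proof avoid the zeros of $S_\eps$, where its powers may be singular. Part (c) concerns the generalized radial basis functions discussed by \citet{dmm}. It shows that they need no positive definiteness to be universal.

The proof is given in Appendix~\ref{app:power}. After a change of scale, the part of either cost that couples $\mu$ and $\nu$ is
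\begin{equation}\label{eq:K}
K(\mu,\nu)=\max_\pi\int x\cdot y\,d\pi-\KL(\pi\,|\,\mu\otimes\nu).
\end{equation}
All three density statements reduce to the following lemma.

\begin{lemma}\label{lem:exp}
Let $\lambda\in\R$ be transcendental and let $\Lambda$ be a finite signed measure on $\PP(X)$. If $\int e^{\lambda K(\mu,\nu)}d\Lambda(\mu)=0$ for every finitely supported probability measure $\nu$ on $\R^d$, then $\Lambda=0$.
\end{lemma}

To prove it, we shrink the template to a point. Each order of the resulting Taylor series is a square matrix that pairs products of moments of $\nu$ with products of cumulants of $\mu$. Its determinant is a nonzero polynomial in $\lambda$ with rational coefficients.

\subsection{Sinkhorn divergence}

The exponent $\alpha=1$ is the one most used in practice, and Theorem~\ref{th:power} excludes it. One obstruction is the identity
\begin{equation}\label{eq:split}
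S_\eps(\mu,\nu)=|m(\mu)-m(\nu)|^2+S_\eps(\mu^\circ,\nu^\circ).
\end{equation}
We show that on empirical distributions there is no other.

\begin{defn}
A compact set $\mK\subset\PP(X)$ is \emph{pointed} if there are $p\in(0,1)$ and a nonempty open set $E\subset\R^d$ such that, for all $\mu\in\mK$ and $e\in E$, the function $x\mapsto x\cdot e$ attains its maximum over $\supp\mu$ at an atom of mass at least $p$.
\end{defn}

For every $N$, the empirical measures of at most $N$ points of $X$ form a pointed set.

\begin{theorem}\label{th:linear}
Let $\mK$ be pointed and let $\mT\subset\PP(Y)$ be nonempty and open. The closed linear span of $\{S_\eps(\cdot,\nu):\nu\in\mT\}$ in $C(\mK)$ is exactly the set of functions
\begin{equation}\label{eq:span}
\mu\longmapsto c\,|m(\mu)|^2+u\cdot m(\mu)+G(\mu^\circ),
\end{equation}
where $c\in\R$, $u\in\R^d$ and $G$ is continuous on $\{\mu^\circ:\mu\in\mK\}$.
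\end{theorem}

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item[(i)] Two laws on $N$-point clouds in $X$ give the same function $\nu\mapsto\E\,S_\eps(\mu,\nu)$ on $\mT$ if and only if they give the same law of $\mu^\circ$, the same $\E\,m(\mu)$ and the same $\E|m(\mu)|^2$.
\item[(ii)] For any $p\in(0,1)$ and any $x_\star$ outside the convex hull of $X$, the dissimilarity
$\mD(\mu,\nu)=S_\eps\big((1-p)\mu+p\delta_{x_\star},\nu\big)$ is universal on all of $\PP(X)$.
\end{enumerate}
\end{corollary}

Here no outer nonlinearity is available to generate products of statistics of $\mu$. They must come from the transport problem itself. The proof, in Appendix~\ref{app:linear}, sends a light atom of the template to infinity in the direction $e$. In the limit, this atom only removes mass from the extreme atom of $\mu$. The mass of the extreme atom thus becomes a free parameter, and analytic continuation raises it to one. It remains to prove the following.

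\begin{lemma}\label{lem:dilute}
Let $Z\ni0$ be compact and let $e\in\R^d\setminus\{0\}$. Let $\Lambda$ be a finite signed measure of total mass zero on $\PP(Z)$, such that $|\Lambda|$-almost every $\mu$ is concentrated on $\{0\}\cup\{x:x\cdot e<0\}$. If
\[
\int K\big((1-t)\delta_0+t\mu,\nu\big)\,d\Lambda(\mu)=0
\]
for all $t\in[0,1]$ and all finitely supported $\nu$, then $\Lambda=0$.
\end{lemma}

The Taylor coefficients in $t$ are sums over hypertrees, as in the cluster expansions of statistical mechanics. We show that the contribution of a suitable star cannot be cancelled by the other terms.

\subsection{Discriminating point clouds with their mean and spread}

A small example separates the models. Consider the clouds $\frac12(\delta_{u-v}+\delta_{u+v})$ on the line, with $v\ge0$.

First fix $u$, and give alternating labels to four increasing values of $v$. The unregularized cost $W_2^2$ to any template is quadratic in $v$, so no linear machine on these costs separates the classes. By Theorem~\ref{th:linear}, a linear machine on $S_\eps$ does, for every $\eps>0$.

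Now take two values of $u$ and two values of $v$, with checkerboard labels. By \eqref{eq:split}, a linear machine on $S_\eps$ computes a function of $u$ plus a function of $v$, so it fails. The entropic distance $\sqrt{\OT_\eps}$ and the dissimilarity of Corollary~\ref{cor}(ii) solve both problems.

\section{Conclusion}

A linear function of entropic transport distances to templates can approximate any continuous function of a distribution. The same holds for the Sinkhorn divergence after one atom is added to the inputs. Distance Measure Machines built on these quantities therefore have the same qualitative guarantees as universal kernels, for regression as well as classification.

The results give no approximation rate and no lower bound on the margin. We also do not know whether \eqref{eq:span} describes the closed span on all of $\PP(X)$, without the condition on atoms, or whether Theorem~\ref{th:power}(c) holds for every bandwidth.

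\appendix

\section{Preliminaries}

Following \citet{cybenko}, we argue by duality. By the Hahn--Banach and Riesz theorems, a continuous function on a compact metric space lies in the closed span of a family if and only if every finite signed Borel measure that annihilates the family annihilates the function.

Rescale space by $\sqrt{2/\eps}$ and divide the costs by $\eps$. The two costs, now written $\OT$ and $S$, both take the form
\begin{equation}\label{eq:A}
A(\mu)+A(\nu)-K(\mu,\nu),
\end{equation}
with $A(\mu)=\frac12\int|x|^2d\mu$ for $\OT$ and $A(\mu)=\frac12K(\mu,\mu)$ for $S$. The bandwidth $\sigma$ becomes $\lambda=\sigma\eps$.

We use the following known facts for compactly supported measures \citep{feydy,peyre}. There are continuous potentials $f,g$ with
\begin{equation}\label{eq:schr}
f(x)=-\log\int e^{x\cdot y+g(y)}d\nu(y),\qquad
g(y)=-\log\int e^{x\cdot y+f(x)}d\mu(x),
\end{equation}
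and any such pair satisfies
\begin{equation}\label{eq:dual}
K(\mu,\nu)=-\int f\,d\mu-\int g\,d\nu
=\min_{\tilde g}\Big\{\int\log\Big(\int e^{x\cdot y+\tilde g(y)}d\nu(y)\Big)d\mu(x)-\int\tilde g\,d\nu\Big\}.
\end{equation}
Moreover $S(\mu,\nu)>0$ whenever $\mu\ne\nu$ \citep[Theorem~1]{feydy}. Directly from its definition, $\OT(\mu,\nu)>0$ unless $\mu$ and $\nu$ are the same Dirac mass.

Let $\rad(\mu)=\max_{x\in\supp\mu}|x|$. The logarithm in \eqref{eq:dual} is $\rad(\nu)$-Lipschitz in $x$. Since $K$ is symmetric, this gives
\begin{equation}\label{eq:lip}
|K(\mu,\nu)-K(\mu,\nu')|\le\rad(\mu)\,W_1(\nu,\nu').
\end{equation}
In particular, all our dissimilarities are continuous. Finally, by \eqref{eq:K}, we have $K(\mu,\delta_y)=m(\mu)\cdot y$, and translating $\mu$ by $b$ adds $b\cdot m(\nu)$ to $K(\mu,\nu)$. This implies \eqref{eq:split}.

\section{From an open set of templates to arbitrary templates}

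Let $\Theta_n$ be the set of $\theta=(a,y)$ with $a\in(0,1)^n$, $\sum_j a_j=1$ and $y\in(\R^d)^n$. Put $\nu_\theta=\sum_ja_j\delta_{y_j}$, where atoms may coincide. Put also $\mu_t=(1-t)\delta_0+t\mu$.

\begin{lemma}\label{lem:analytic}
Let $Z$ be compact and $n\ge2$. Near every point of $[0,1]\times\Theta_n\times\PP(Z)$, the function $K(\mu_t,\nu_\theta)$ extends to complex $(t,\theta)$ as a function that is jointly continuous in $(t,\theta,\mu)$ and holomorphic in $(t,\theta)$. The function $\theta\mapsto K(\nu_\theta,\nu_\theta)$ is real analytic.
\end{lemma}

\begin{proof}
For $g\in\R^n$ with $g_n=0$, let
\[
J(g)=\int\log\Big(\sum_ja_je^{g_j+x\cdot y_j}\Big)d\mu_t(x)-\sum_ja_jg_j .
\]
The Hessian of $J$ in $(g_1,\dots,g_{n-1})$ is positive definite, because it is an average of covariance matrices of categorical variables with positive probabilities. Normalize a potential in \eqref{eq:schr} by $g(y_n)=0$. Its values $g(y_j)$ form a critical point of $J$, hence the unique minimizer, and $\min J=K(\mu_t,\nu_\theta)$.

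Near a real point, $J$ is holomorphic in $(g,t,\theta)$ and jointly continuous in $(g,t,\theta,\mu)$. The implicit function theorem with a continuous parameter gives a critical point with the same regularity. For real admissible parameters, this point is real by local uniqueness, so it is the minimizer. Substituting it into $J$ proves the first claim. The second follows in the same way, with $\mu_t$ replaced by $\nu_\theta$.
\end{proof}

For given $(t,\theta)$, finitely many of these neighborhoods cover $\PP(Z)$. Hence $\int K(\mu_t,\nu_\theta)\,d\Lambda(\mu)$ is real analytic for every finite signed measure $\Lambda$, and Taylor series can be integrated term by term. The same holds for \eqref{eq:A} and its exponentials. It holds for its powers near any $\theta$ at which \eqref{eq:A} is positive for all $\mu$.

\begin{lemma}\label{lem:cont}
Suppose that $\Lambda$ annihilates $\mD(\cdot,\nu)$ for all $\nu$ in a nonempty open set $\mT\subset\PP(Y)$.
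\begin{enumerate}
\item[(i)] If $\mD$ is $S$, $e^{-\lambda S}$ or $e^{-\lambda\OT}$, then $\Lambda$ annihilates $\mD(\cdot,\nu)$ for every finitely supported $\nu$ on $\R^d$.
\item[(ii)] If $\mD=\OT^\alpha$, or if $\mD=S^\alpha$ and $Y\not\subset X$, the same holds for every finitely supported $\nu$ that is not a Dirac mass and has an atom outside $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\mT$ contains a finitely supported measure with atoms in the interior of $Y$. If $Y\not\subset X$, we may require one of these atoms to lie outside $X$. By splitting atoms, we can write this measure as $\nu_\theta$ with $\theta\in\Theta_n$ for every large $n$. Thus $\Phi(\theta)=\int\mD(\mu,\nu_\theta)\,d\Lambda(\mu)$ vanishes on a neighborhood of this point of $\Theta_n$.

In case (i), $\Phi$ is analytic on the connected set $\Theta_n$. For $\OT^\alpha$, it is analytic where the $y_j$ are not all equal. This set is dense, and it is connected for $n\ge3$. For $S^\alpha$, it is analytic where some $y_j$ lies outside $X$. This set is connected too: one atom outside $X$ can stay fixed while all the others move freely, after which another can take over its role. In each case $\Phi$ vanishes on the whole set. Every $\nu$ in the statement is represented there for large $n$.
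\end{proof}

\section{Proof of Theorem~\ref{th:power}}\label{app:power}

For a nonzero multi-index $\ii$, let $\nu_\ii=\int y^\ii d\nu$. Define the cumulants by
\[
\log\int e^{x\cdot y}d\mu(x)=\sum_{\ii\ne0}\kappa_\ii(\mu)\,y^\ii/\ii!.
\]
Give weight $|\ii|$ to a monomial, moment or cumulant with index $\ii$, and let weights add under products. Moments and cumulants are polynomials in each other, with rational coefficients and the same weight.

The moments of order at most $k$ of finitely supported measures fill a convex set. This set has nonempty interior, because the functions $1$ and $y^\ii$ are linearly independent. Consequently, distinct products of moments are linearly independent functions of the measure, and so are distinct products of cumulants.

\begin{lemma}\label{lem:taylor}
Let $\nu$ be finitely supported and let $\nu^s$ be its image under $y\mapsto sy$. Then $K(\mu,\nu^s)=\sum_{k\ge1}s^kK_k(\mu,\nu)$ for small $s$. Each $K_k$ is a fixed polynomial with rational coefficients in the moments of $\mu$ and $\nu$, of weight $k$ in each measure. Its part of degree one in the moments of $\nu$ is $\sum_{|\ii|=k}\kappa_\ii(\mu)\nu_\ii/\ii!$.
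\end{lemma}

\begin{proof}
Use \eqref{eq:schr} with $sx\cdot y$ in place of $x\cdot y$, normalized by $\int g\,d\nu=0$. By the proof of Lemma~\ref{lem:analytic}, the potentials are analytic in $s$. They vanish at $s=0$, so write $f=\sum_{k\ge1}s^kf_k$ and $g=\sum_{k\ge1}s^kg_k$.

At order $k$, the first equation involves $g_k$ only through $\int g_k\,d\nu=0$. It therefore expresses $f_k$ through $g_1,\dots,g_{k-1}$. The second equation then expresses $g_k$ through $f_1,\dots,f_k$. By induction, $f_k(x)$ and $g_k(y)$ are fixed rational polynomials in their argument and the moments. They have weight $k$ in $(x,\mu)$ and weight $k$ in $(y,\nu)$. Since $K_k=-\int f_k\,d\mu$, the first assertion follows.

The polynomial $f_k$ does not involve $y$, so each of its monomials contains a moment of $\nu$. Now write
\[
K(\mu,\nu^s)=\int\log\Big(\int e^{sx\cdot y+f(x)}d\mu(x)\Big)d\nu(y)-\int f\,d\mu,
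\]
and work modulo terms of degree at least two in the moments of $\nu$. The part of the logarithm that is constant in $y$ is $\log\int e^fd\mu\equiv\int f\,d\mu$, and it cancels. Every other part gains a factor $\nu_\ii$ upon integration, so there we may set $f=0$. What remains is $\sum_{\ii\ne0}s^{|\ii|}\kappa_\ii(\mu)\nu_\ii/\ii!$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Taking $\nu=\delta_0$ shows that $\Lambda$ has total mass zero. For $k\ge1$, let $I_k$ be the finite set of multisets $\beta=\{\ii_1,\dots,\ii_q\}$ of nonzero multi-indices with total weight $k$. Put $q(\beta)=q$, $\nu_\beta=\prod_j\nu_{\ii_j}$ and $\kappa_\beta=\prod_j\kappa_{\ii_j}$. By Lemma~\ref{lem:taylor}, the coefficient of $s^k$ in $e^{\lambda K(\mu,\nu^s)}$ has the form
\[
\sum_{\beta,\beta'\in I_k}\nu_\beta\,C_{\beta\beta'}(\lambda)\,\kappa_{\beta'}(\mu),
\]
where the entries of $C$ are polynomials with rational coefficients.

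Each factor $\lambda K$ in the exponential series contributes at least one moment of $\nu$. Row $\beta$ of $C$ therefore has degree at most $q(\beta)$ in $\lambda$. The terms of degree exactly $q(\beta)$ use only the degree-one parts of the $K_j$, and they add up to a positive multiple of $\kappa_\beta$. So the matrix of leading coefficients of the rows is diagonal and invertible. Hence $\det C$ is a nonzero rational polynomial, and it does not vanish at a transcendental $\lambda$.

Integrate the coefficient of $s^k$ against $\Lambda$. Since the $\nu_\beta$ are linearly independent, the vector $(\int\kappa_{\beta'}\,d\Lambda)_{\beta'\in I_k}$ lies in the kernel of $C(\lambda)$, so it is zero. Thus $\Lambda$ annihilates every polynomial in the moments of $\mu$. These polynomials are dense in $C(\PP(X))$ by the Stone--Weierstrass theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:power}]
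Let $\Lambda$ annihilate the features with templates in $\mT$. For (c), Lemma~\ref{lem:cont}(i) and \eqref{eq:A} show that the measure $e^{-\lambda A}\Lambda$ satisfies the hypothesis of Lemma~\ref{lem:exp}. Hence $\Lambda=0$.

Consider (a) and (b) with $\alpha$ not an integer. We add a free constant to the cost. A similar device is used for potentials in infinite-dimensional Hilbert space, where the constant comes from an almost orthogonal direction \citep[see][]{gorin}. Here it comes from a light, distant atom.

Fix a measure $\nu$ with $n$ atoms, a unit vector $e$ and a number $s>1+\frac12\int|y|^2d\nu$. Let $\nu'=(1-\eta)\nu+\eta\delta_{re}$. For both choices of $A$,
\[
\tfrac12\int|y|^2d\nu'-\tfrac12\log(n+1)\le A(\nu')\le\tfrac12\int|y|^2d\nu',
\]
by the diagonal coupling and the Cauchy--Schwarz inequality. For small $\eta$, this gives $A(\nu')<s$ at $r=\eta^{-1/4}$ and $A(\nu')>s$ at $r=\eta^{-3/4}$. By continuity, we can choose $r$ in between with $A(\nu')=s$.

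As $\eta\to0$, the new atom leaves $X$ and $W_1(\nu',\nu)\to0$. Lemma~\ref{lem:cont}(ii) and \eqref{eq:lip} give
\[
\int\big(s+A(\mu)-K(\mu,\nu)\big)^\alpha d\Lambda(\mu)=0\qquad\text{for all large }s.
\]
Divide by $s^\alpha$ and expand in $1/s$. No binomial coefficient $\binom\alpha j$ vanishes, so $\int(A-K(\cdot,\nu))^j\,d\Lambda=0$ for all $j\ge0$. Hence $\int e^{\lambda K(\cdot,\nu)}e^{-\lambda A}d\Lambda=0$ for every $\lambda$. Lemma~\ref{lem:exp}, with any transcendental $\lambda$, gives $\Lambda=0$.

Finally, let $\alpha$ be an integer. On Dirac inputs $\delta_x$, every feature is a polynomial in $x$ of degree at most $2\alpha$. These span a finite-dimensional space. But the restrictions of functions in $C(\PP(X))$ to Dirac masses fill $C(X)$, which is infinite-dimensional. So the features are not universal.
\end{proof}

\section{Proof of Theorem~\ref{th:linear}}\label{app:linear}

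\subsection{A distant atom of the template}

\begin{lemma}\label{lem:far}
Let $e\ne0$ and suppose that $x\cdot e$ has a unique maximizer $b$ on $\supp\mu$. Let $0<a<\mu(\{b\})$ and put $\mu^{(a)}=(\mu-a\delta_b)/(1-a)$. For finitely supported $\nu$, as $r\to\infty$,
\[
K\big(\mu,(1-a)\nu+a\delta_{re}\big)-K\big(\mu,(1-a)\delta_0+a\delta_{re}\big)\longrightarrow(1-a)K(\mu^{(a)},\nu).
\]
The left side is bounded in absolute value by $\rad(\mu)\rad(\nu)$.
\end{lemma}

\begin{proof}
The bound follows from \eqref{eq:lip}. Take $r$ so large that $re\notin\supp\nu$. Every coupling can then be written as $a\,\rho\otimes\delta_{re}+(1-a)\pi'$. Here $\rho$ is a probability measure with $a\rho\le\mu$, and $\pi'$ couples $\mu_\rho=(\mu-a\rho)/(1-a)$ with $\nu$. The chain rule for relative entropy gives
\[
K\big(\mu,(1-a)\nu+a\delta_{re}\big)-ar\,b\cdot e
=\max_\rho\Big\{-ar\int(b-x)\cdot e\,d\rho-I(\rho)+(1-a)K(\mu_\rho,\nu)\Big\},
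\]
where $I(\rho)=h(a)-\int h(a\,d\rho/d\mu)\,d\mu$ and $h$ is the binary entropy.

The last two terms are bounded and $\rho=\delta_b$ is admissible. So a maximizer $\rho_r$ satisfies $\int(b-x)\cdot e\,d\rho_r=O(1/r)$, and its mass outside any neighborhood $V$ of $b$ tends to zero. Also $\rho_r(V\setminus\{b\})\le\mu(V\setminus\{b\})/a$, which is small when $V$ is small. Thus $\rho_r\to\delta_b$ in total variation.

It follows that $I(\rho_r)\to I(\delta_b)$ and $K(\mu_{\rho_r},\nu)\to K(\mu^{(a)},\nu)$. The first term in the maximum is nonpositive and vanishes at $\delta_b$. The maximum therefore tends to $-I(\delta_b)+(1-a)K(\mu^{(a)},\nu)$. Subtracting the case $\nu=\delta_0$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dilute}}

Let $\omega_\ell=\int\mu^{\otimes\ell}d\Lambda(\mu)$. This is a signed measure on $Z^\ell$ that is invariant under permutations. We will show that it vanishes on
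\[
\Omega=\{x\in Z^\ell:x_i\cdot e<0\text{ for all }i\}
\]
for every $\ell\ge1$. This suffices. Outside $\Omega$, the measure $\omega_\ell$ is carried by tuples with a zero entry. So $\Lambda$ will annihilate all products $\prod_i\int\varphi_i\,d\mu$ with $\varphi_i$ continuous and $\varphi_i(0)=0$. It also annihilates constants, and the Stone--Weierstrass theorem then gives $\Lambda=0$.

\paragraph{Step 1: expansion in $t$.}
Fix $\mu$ and $\nu$, and put $M(x)=\int e^{x\cdot y}d\nu(y)$. Consider the equation for $v\in C(Z)$
\begin{equation}\label{eq:v}
\frac{M(x)}{v(x)}=\int\frac{e^{x\cdot y}}{Q(y)}\,d\nu(y),\qquad
Q(y)=1+t\int\frac{v(x)}{M(x)}e^{x\cdot y}d\mu(x).
\end{equation}
At $t=0$ it reads $1/v=1$. By the implicit function theorem, it has a positive solution that is analytic in $t$ near $0$. Integrating $Q/Q=1$ against $\nu$ gives $1/v(0)+t=1$. Hence $f=\log(v/M)$ and $g=-\log Q$ solve \eqref{eq:schr} for $\mu_t$ and $\nu$. Differentiating $J$ at its critical point, we obtain
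\begin{equation}\label{eq:deriv}
\frac{d}{dt}K(\mu_t,\nu)=-\int f\,d(\mu-\delta_0)=\int\log M\,d\mu-\int\log v\,d\mu-\log(1-t).
\end{equation}

Put $R(x_0,\dots,x_k)=M(x_0+\dots+x_k)/\prod_iM(x_i)$. Expanding $1/Q$ in \eqref{eq:v} gives $1/v=1-\xi$, where
\[
\xi(x_0)=\sum_{k\ge1}(-1)^{k-1}t^k\int R(x_0,\dots,x_k)\,v(x_1)\cdots v(x_k)\,d\mu^{\otimes k}.
\]
Thus $v=\sum_{j\ge0}\xi^j$ and $\log v=\sum_{j\ge1}\xi^j/j$.

A \emph{hypertree} on $\{1,\dots,\ell\}$ is a connected hypergraph $H$ on these vertices whose edges $B$ satisfy $|B|\ge2$ and $\sum_{B\in H}(|B|-1)=\ell-1$. Put $R_H(x)=\prod_{B\in H}R((x_i)_{i\in B})$.

Substitute the series for $v$ and $\xi$ into each other repeatedly. A product glues rooted hypertrees at their roots. The $k$-th term of $\xi$ joins a new root to the roots of $k$ hypertrees by one edge. Both operations produce hypertrees, and each integrated vertex carries one factor $t$. So for $\ell\ge2$, the coefficient of $t^{\ell-1}$ in $\int\log v\,d\mu$ is a finite sum
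\[
\sum_Hc_H\int R_H\,d\mu^{\otimes\ell}
\]
over hypertrees on $\ell$ vertices, with numbers $c_H$ independent of $\mu$ and $\nu$. By averaging, we take $c_H$ invariant under relabeling.

Ordinary trees, whose edges all have size two, use only the term $k=1$ of $\xi$, which has a plus sign. The star occurs in $\xi^{\ell-1}/(\ell-1)$. Therefore
\begin{equation}\label{eq:sign}
c_H\ge0\text{ for ordinary trees},\qquad c_H>0\text{ for stars}.
\end{equation}

Now integrate the Taylor coefficients of \eqref{eq:deriv} against $\Lambda$, as Lemma~\ref{lem:analytic} allows. Since $\Lambda$ has total mass zero, we get
\begin{equation}\label{eq:rel}
\int\log M\,d\omega_1=0,\qquad\sum_Hc_H\int R_H\,d\omega_\ell=0\quad(\ell\ge2).
\end{equation}

\paragraph{Step 2: the function $M$ can be arbitrary.}
Fix $\ell$ and let $Z_\ell=Z+\dots+Z$, with $\ell$ summands. For fixed atoms $y_j$, consider the real vectors $a$ with $\sum_ja_j=1$ for which $M_a(x)=\sum_ja_je^{x\cdot y_j}$ is positive on $Z_\ell$. They form a convex, relatively open set that contains the probability simplex. The left side of the $\ell$-th identity in \eqref{eq:rel} is analytic in $a$ on this set, so it vanishes throughout.

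Exponential sums are dense in $C(Z_\ell)$. Hence the $\ell$-th identity holds for $M=e^L$, for every $L$ in
\[
C_0=\{L\in C(Z_\ell):L(0)=0\}.
\]
For $\ell=1$, this shows that $\omega_1$ vanishes on $\Omega$. From now on let $\ell\ge2$.

Write $[z]\in C_0^*$ for evaluation at $z$, so that $[0]=0$. The norm of a combination of evaluations at distinct nonzero points is the sum of the absolute values of its coefficients. We have $R_H(x)=\exp\langle L,\Delta_H(x)\rangle$, where
\[
\Delta_H(x)=\sum_{B\in H}\Big(\Big[\sum_{i\in B}x_i\Big]-\sum_{i\in B}[x_i]\Big).
\]
Counting terms gives
\begin{equation}\label{eq:norm}
\|\Delta_H(x)\|\le\sum_{B\in H}(|B|+1)=\ell-1+2|H|\le3(\ell-1).
\end{equation}

The ball of radius $3\ell$ in $C_0^*$ is compact and metrizable in the weak-$*$ topology, and the maps $\Delta_H$ into it are continuous. On this ball, the functions $\exp\langle L,\cdot\rangle$ span an algebra that contains the constants and separates points. So \eqref{eq:rel} becomes an identity between image measures:
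\begin{equation}\label{eq:push}
\sum_Hc_H\,(\Delta_H)_\#\,\omega_\ell=0.
\end{equation}

\paragraph{Step 3: isolating a star.}
Order $\R^d$ lexicographically, in linear coordinates of which the first is $-x\cdot e$. This order $\prec$ is translation invariant, and all entries of any $x\in\Omega$ are $\succ0$.

For $x\in\Omega$, let $z=x_{i_0}$ be its largest entry and let $j(x)$ be the multiplicity of that entry. The star centered at $i_0$ gives
\[
\Delta_\star(x)=\sum_{i\ne i_0}[z+x_i]-(\ell-1)[z]-\sum_{i\ne i_0}[x_i].
\]
Since $z+x_i\succ z\succeq x_k\succ0$ for all $i,k$, nothing cancels, and $\|\Delta_\star(x)\|=3(\ell-1)$.

\medskip\noindent\emph{Claim.} Suppose that $x\in\Omega$, $x'\in Z^\ell$ and $\Delta_H(x')=\Delta_\star(x)$. Then $H$ is an ordinary tree and $x'\in\Omega$. Moreover, either $x'$ is a permutation of $x$ or $j(x')>j(x)$.

\medskip
Indeed, equality must hold throughout \eqref{eq:norm} at $x'$. So $H$ has $\ell-1$ edges, all of size two, and no term of $\Delta_H(x')$ vanishes or cancels. Comparing negative parts gives
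\[
\sum_i\deg_H(i)\,[x'_i]=(\ell-1)[z]+\sum_{i\ne i_0}[x_i].
\]
Thus $x'$ and $x$ have the same set of entries. All degrees are at least one, so each entry other than $z$ occurs in $x'$ at most as often as in $x$. Either all these multiplicities agree, or $z$ occurs more often in $x'$. This proves the claim.

Let $\chi(x)$ be the sum of $c_H$ over those $H$ with $\Delta_H(x)=\Delta_\star(x)$. This is a bounded, symmetric Borel function on $\Omega$. It is strictly positive by the claim and \eqref{eq:sign}.

We show that $\omega_\ell$ vanishes on $\Omega_j=\{x\in\Omega:j(x)=j\}$, by downward induction from $j=\ell$. Let $U_0$ be a compact set of points of $\Omega_j$ whose first entry is the largest, and let $U$ be the union of its permutations. On $U_0$, the map $\Delta_\star$ is given by a fixed star, so $\Delta_\star(U_0)$ is compact. Evaluating \eqref{eq:push} on this set gives
\[
\int\sum_Hc_H\,\mathbf 1\{\Delta_H(x')\in\Delta_\star(U_0)\}\,d\omega_\ell(x')=0.
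\]
By the claim, the integrand equals $\chi$ on $U$ and vanishes outside $U\cup\bigcup_{j'>j}\Omega_{j'}$. The induction hypothesis then gives $\int_U\chi\,d\omega_\ell=0$.

By inner regularity and the symmetry of $|\omega_\ell|$, such sets $U$ approximate every symmetric Borel subset of $\Omega_j$ in $|\omega_\ell|$-measure. So the symmetric measure $\chi\omega_\ell$ gives mass zero to all these subsets, and it therefore vanishes on $\Omega_j$. Since $\chi>0$, so does $\omega_\ell$. This completes the induction and the proof.\qed

\subsection{End of the proof}

By \eqref{eq:split}, every feature has the form \eqref{eq:span}. These functions form a closed subspace of $C(\mK)$, being the sum of a closed subspace and a finite-dimensional one. It remains to show that they are annihilated by every signed measure $\Lambda$ on $\mK$ that annihilates the features.

By Lemma~\ref{lem:cont}(i), $\int S(\mu,\nu)\,d\Lambda=0$ for all finitely supported $\nu$. Since $S(\mu,\delta_y)=A(\mu)+\frac12|y|^2-m(\mu)\cdot y$, the measure $\Lambda$ annihilates $1$, $m$ and $A$. Hence
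\begin{equation}\label{eq:Kzero}
\int K(\mu,\nu)\,d\Lambda(\mu)=0\qquad\text{for all finitely supported }\nu.
\end{equation}

The function
\[
\psi_\mu(e)=\max_{x\in\supp\mu}x\cdot e=\lim_{r\to\infty}\frac1r\log\int\exp(r\,x\cdot e)\,d\mu(x)
\]
is Borel in $(\mu,e)$ and convex in $e$. For each $\mu$, it is differentiable at almost every $e$, and its gradient is then the unique maximizer. By Fubini's theorem, we can fix $e\in E\setminus\{0\}$ for which the maximizer $b(\mu)=\nabla\psi_\mu(e)$ is unique for $|\Lambda|$-almost every $\mu$. As $\mK$ is pointed, $b(\mu)$ is an atom of mass at least $p$.

Lemma~\ref{lem:far}, equation \eqref{eq:Kzero} and dominated convergence give
\[
\int K(\mu^{(a)},\nu)\,d\Lambda(\mu)=0\qquad(0<a<p).
\]
Taking $\nu=\delta_y$ and using $\int m\,d\Lambda=0$ shows that $\int b\,d\Lambda=0$.

Write the translate of $\mu$ by $-b(\mu)$ as $p\delta_0+(1-p)\mu^\flat$. Then $\mu^\flat$ is a probability measure on $Z=X-X$, concentrated on $\{0\}\cup\{x\cdot e<0\}$, and
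\[
K(\mu^{(a)},\nu)=K\big((1-t)\delta_0+t\mu^\flat,\nu\big)+b(\mu)\cdot m(\nu),\qquad t=\frac{1-p}{1-a}.
\]
Let $\Lambda^\flat$ be the image of $\Lambda$ under $\mu\mapsto\mu^\flat$. It satisfies the identity in Lemma~\ref{lem:dilute} for $t\in(1-p,1)$. By Lemma~\ref{lem:analytic}, it satisfies it for all $t\in[0,1]$. Hence $\Lambda^\flat=0$.

Since $\mu^\circ$ is a continuous function of $\mu^\flat$, the measure $\Lambda$ annihilates every function $G(\mu^\circ)$. It also annihilates $|m(\mu)|^2=2A(\mu)-2A(\mu^\circ)$, and we already know that it annihilates $m$. This proves Theorem~\ref{th:linear}.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (i) is the dual form of Theorem~\ref{th:linear}, applied to the difference of the two laws.

For (ii), the set $\mK=(1-p)\PP(X)+p\delta_{x_\star}$ is pointed in $\PP(X\cup\{x_\star\})$, with $E=\{e:x_\star\cdot e>\max_{x\in X}x\cdot e\}$. For $e\in E$, the unique maximizer is $x_\star$ for every member of $\mK$. So no two distinct members are translates of each other. Centering is thus a continuous injection on the compact set $\mK$, and every continuous function on $\mK$ has the form $G(\mu^\circ)$.
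\end{proof}

\section{Proof of Theorem~\ref{th:learn}}\label{app:learn}

Let $\mT$ be the interior of the support of $\Pi$.

(i) Choose a continuous function equal to $1$ on one class and to $-1$ on the other. Approximate it within $1/4$ by a finite sum $\sum_kc_k\mD(\cdot,\tau_k)$ with $\tau_k\in\mT$. Replace each $\tau_k$ by the average over $\Pi$ conditioned on a small neighborhood $V_k$ of $\tau_k$. By uniform continuity, the sum changes by at most $1/4$. With $\tilde w=\sum_kc_k\mathbf 1_{V_k}/\Pi(V_k)$, take $w=\tilde w/\|\tilde w\|_\infty$ and $\gamma=1/(2\|\tilde w\|_\infty)$.

(ii) Fix $\eta>0$. Continuous functions are dense in $L^2$ of the law of $\mu$. So some finite sum $\sum_kc_k\mD(\cdot,\tau_k)$, with $\tau_k\in\mT$, has population risk at most $\mR^\star+\eta$.

As $m,N\to\infty$, the distance from each $\tau_k$ to the nearest observed template tends to zero in probability, and so does $W_1(\hat\mu,\mu)$. Eventually $B\ge\sum_k|c_k|$. Since $\mD$ is bounded and uniformly continuous,
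\[
\limsup\ \E\min_{\|w\|_1\le B}\mR(w)\le\mR^\star+\eta.
\]

Now condition on the observed templates, and let $D_0=\sup|\mD|$. The linear class has Rademacher complexity at most $BD_0\sqrt{2\log(2m)/n}$, and the squared loss is $2(1+BD_0)$-Lipschitz on its range. The contraction and symmetrization bounds \citep[Chapter~26]{shalev} give
\[
\E\,\mR(\hat w)-\E\min_{\|w\|_1\le B}\mR(w)=O\Big(B^2\sqrt{(\log m)/n}\Big)\longrightarrow0.
\]
Finally, $\mR(\hat w)-\mR^\star$ is the mean squared distance between the prediction and $\E[z|\mu]$, so it is nonnegative. Letting $\eta\to0$ proves the convergence. For binary labels, the excess error of the sign is at most $\sqrt{\mR(\hat w)-\mR^\star}$, which gives the last assertion.\qed

\end{document}
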